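\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[british]{babel}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathfrak{L}}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\edges}{\mathsf{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\unif}{Unif}
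\DeclareMathOperator{\dv}{div}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Lower bounds for local Event Chain Monte Carlo, and harmonic chains on which Hamiltonian Monte Carlo is faster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the efficiency of Event Chain Monte Carlo on the nearest-neighbour harmonic chain extends to other harmonic interactions. The targets are massless Gaussian fields on the torus $\Z_n^d$ with a translation invariant interaction of finite range, whose dispersion relation has finitely many zeros, none of them rational except the origin. The samplers are all event chains with one active particle, a fixed finite set of internal states, local jump rates and an invariant measure of product form. We prove that each of them needs $\Omega(n^d\kappa_n)$ events to relax, where $\kappa_n$ is the largest eigenvalue of the covariance of the target relative to that of the Gaussian free field. In dimension one, a self-repellent random walk attains this bound whenever $\kappa_n$ is unbounded. For example, the optimal cost for the semiflexible chain is $\Theta(n^3)$. For an explicit chain with interaction range three, the optimal cost has the order of the relaxation time of the reversible diffusion that is being lifted. On this chain, Hamiltonian Monte Carlo, including the cost of its discretisation, is faster than all of these event chains by a factor $\Omega(n^{3/4})$.
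\end{abstract}

\section{Introduction}

Eberle and L\"orler \cite{EL25} showed that Event Chain Monte Carlo (ECMC) with suitable refreshment samples the nearest-neighbour harmonic chain of $n$ particles at cost $O(n^2)$, compared with $n^{9/4}$ for Hamiltonian Monte Carlo (HMC). Such an advantage has been expected to hold more generally \cite{Krauth}. In this paper, we show that it can be reversed already for harmonic chains of finite range, whichever local rule is used to pass on the activity. We prove a lower bound that holds for all such rules at once, and a matching upper bound for chains with soft modes. The main observation is that invariance of the target forces a local flux across every cut of the state space of the active particle. As a result, the occupation times of the active particle fluctuate, mode by mode, no more than those of a simple random walk.

\subsection{Harmonic fields and local event chains}

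Let $\T=\Z_n^d$ be the discrete torus with $N=n^d$ sites, edge set $\edges$ and graph distance $\dist$. Let $\cS\subset\R^\T$ be the space of vectors with mean zero. We write $\tilde e_x=e_x-N^{-1}\mathbf 1$, and $\partial_x$ for the derivative on $\cS$ in direction $\tilde e_x$.

Fix an even, finitely supported function $\alpha\colon\Z^d\to\R$ with $\sum_x\alpha(x)=0$. Let $A$ be convolution with $\alpha$ on $\T$, and let $K=-\Delta$ be the negative graph Laplacian. Their symbols are
\[
 \lambda(k)=\sum_{x\in\Z^d}\alpha(x)\cos(k\cdot x),\qquad \omega(k)=\sum_{j=1}^d2(1-\cos k_j),\qquad k\in(\R/2\pi\Z)^d .
\]
We assume throughout that
\begin{equation}\tag{H}\label{H}
 \lambda\ge0,\quad \lambda\text{ has finitely many zeros},\quad\text{and its only zero in }(2\pi\mathbb Q/2\pi\Z)^d\text{ is }0 .
\end{equation}
Then $A$ is positive definite on $\cS$, and the Gibbs measure of the energy $U(\ell)=\frac12\ell\cdot A\ell$ on $\cS$ is $\mu=\mathcal N(0,A^{-1})$. For $d=1$, condition \eqref{H} says exactly that this measure exists for every $n$. With $\T^*$ the set of non-zero wave vectors in $(\frac{2\pi}{n}\Z/2\pi\Z)^d$, we set
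\[
 \lambda_*=\min_{k\in\T^*}\lambda(k),\qquad \kappa_n=\max_{k\in\T^*}\frac{\omega(k)}{\lambda(k)},\qquad \tau_n=\sum_{k\in\T^*}\frac1{\omega(k)} .
\]
The nearest-neighbour interaction has $\kappa_n=1$. The quantity $\tau_n$ is of order $n^2$ for $d=1$, of order $n^2\log n$ for $d=2$, and of order $N$ for $d\ge3$.

Next, we describe the samplers. Fix a finite set $\Sigma$ of internal states, probability weights $p(\sigma)>0$, and speeds $v(\sigma)\in\R$ that do not all vanish. The state of the active particle is an element $a=(x,\sigma)$ of $\cV=\T\times\Sigma$, and we write $x_a=x$, $p_a=p(\sigma)$ and $v_a=v(\sigma)$. An \emph{event chain} is a piecewise deterministic Markov process $(\cL(t),X(t))_{t\ge0}$ on $\cS\times\cV$ with generator
\begin{equation}\label{eq:gen}
 \hL f(\ell,a)=v_a\,\partial_{x_a}f(\ell,a)+\sum_{b\neq a}q_{ab}(\ell)\bigl(f(\ell,b)-f(\ell,a)\bigr).
\end{equation}
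The rates $q_{ab}\colon\cS\to[0,\infty)$ are measurable and locally bounded, $q_{aa}=0$, and the net fluxes $J_{ab}=p_aq_{ab}-p_bq_{ba}$ satisfy the global balance condition
\begin{equation}\label{eq:balance}
 \sum_{b\in\cV}J_{ab}(\ell)=p_av_a\,(A\ell)_{x_a}\qquad\text{for all }a\in\cV\text{ and }\ell\in\cS .
\end{equation}
Fix $r\ge1$ and put $\cV_j=\{a\in\cV:\dist(x_a,j)\le r\}$. We call an event chain \emph{local} if for every site $j$,
\begin{equation}\label{eq:local}
 J_{ab}\text{ is constant along lines in direction }\tilde e_j\text{ unless both }a\text{ and }b\text{ belong to }\cV_j .
\end{equation}
The rates may depend on $n$ in any way, and they need not be continuous or translation invariant.

This class contains the self-repellent random walk of \cite{EL25} with each of the refreshments considered there. It also contains ECMC \cite{BKW,MKK} for every splitting of $U$ into factors of bounded diameter that depend on differences of the coordinates. Factor fields \cite{LKM} are allowed, and so is any valid choice of lifting probabilities determined by the coordinates in a factor \cite{HMKK}. The choice $\Sigma=\{\pm1\}$ allows reversals of the direction of motion. Refreshments at any rate and over any distance are allowed, since their fluxes do not depend on $\ell$.

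From now on, $c$ and $C$ denote positive constants that depend only on $d$, $\alpha$, $r$ and $(\Sigma,p,v)$, and $n$ is assumed to exceed such a constant. The same convention applies to $O$, $\Omega$ and $\Theta$. Let $\hat\mu=\mu\otimes\unif(\T)\otimes p$. Norms and inner products without a subscript are those of $L^2(\hat\mu)$, and we identify functions on $\cS$ with functions on $\cS\times\cV$. Put
\[
 \cE(f)=\frac12\int\sum_bq_{ab}(\ell)\,|f(\ell,b)-f(\ell,a)|^2\,\hat\mu(\diff\ell\diff a).
\]

\begin{lemma}\label{lem:gen}
For every event chain, $\hat\mu$ is invariant, and $C_c^\infty(\cS\times\cV)$ is a core for the generator of the transition semigroup $(\hat P_t)$ on $L^2(\hat\mu)$. The adjoint of the generator is
\begin{equation}\label{eq:adj}
 \hL^*f(\ell,a)=-v_a\,\partial_{x_a}f(\ell,a)+\sum_b\frac{p_bq_{ba}(\ell)}{p_a}\bigl(f(\ell,b)-f(\ell,a)\bigr).
\end{equation}
The domains of $\hL$ and $\hL^*$ consist of all $f\in L^2(\hat\mu)$ for which the distribution \eqref{eq:gen}, respectively \eqref{eq:adj}, is in $L^2(\hat\mu)$. Moreover, $\cE(f)\le-\operatorname{Re}\langle f,\hL f\rangle$ on $\dom(\hL)$, with equality on the core.
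\end{lemma}

\begin{proof}
Integration by parts and \eqref{eq:balance} show that on $C_c^\infty$, the expressions \eqref{eq:gen} and \eqref{eq:adj} are adjoint to each other, and that their quadratic forms have real part $-\cE$. Suppose that $f$ and the distribution $\hL f$ are in $L^2(\hat\mu)$. The commutator of $\hL$ with a smooth cutoff $\chi(\ell/R)$ has norm $O(1/R)$, so $f$ is a limit in the graph norm of compactly supported functions. These can be mollified, because the derivatives have constant coefficients and the rates are locally bounded. The same applies to \eqref{eq:adj}. Hence the closures of the two operators have the stated domains and are adjoint to each other. Both are dissipative, so they generate contraction semigroups.

The semigroup generated by the closure of $\hL$ is $(\hat P_t)$. Indeed, both satisfy the Duhamel equation in which the jump part is a perturbation of the transport part. This equation has at most one solution in $L^2_{\mathrm{loc}}$, by finite speed of propagation and Gr\"onwall's lemma. Invariance now follows from $\hL^*1=0$, and the last claim from Fatou's lemma.
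\end{proof}

\subsection{Event chains as second-order lifts}

Let $\bar v^2=\sum_\sigma p(\sigma)v(\sigma)^2$. For $f,g\in C_c^\infty(\cS)$, the identity $\sum_x\partial_x=0$ gives $\langle\hL f,g\rangle=0$, and $\norm{\hL g}^2=\bar v^2N^{-1}\int|\nabla g|^2\diff\mu$. Thus, just as in \cite{EL25}, every event chain is a second-order lift in the sense of \cite{EL24}. Its collapse is the reversible diffusion
\begin{equation}\label{eq:collapse}
 \diff Z(t)=-\frac{\bar v^2}{2N}AZ(t)\diff t+\frac{\bar v}{\sqrt N}\diff W(t)
\end{equation}
on $\cS$, whose relaxation time is $\Theta(N/\lambda_*)$. Let $t_\rel$ be the first time at which the norm of $\hat P_t$ on the space $L^2_0(\hat\mu)$ of functions with mean zero is at most $e^{-1}$. The general lower bound for lifts in \cite{EL24,EL25} yields
\begin{equation}\label{eq:liftbound}
 t_\rel\ \ge\ c\,\sqrt{N/\lambda_*}\,.
\end{equation}
This bound does not involve the jump rates, and it leaves room for a square-root speed-up on every target. We will see that local event chains can be very far from achieving it.

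\subsection{Lower and upper bounds for relaxation times}

The mean number of events per unit of time in equilibrium is
\[
 \Lambda=\int\sum_bq_{ab}(\ell)\,\hat\mu(\diff\ell\diff a),
\]
which we assume to be finite. By \eqref{eq:balance}, $\sum_bq_{ab}\ge(v_a(A\ell)_{x_a})_+$. Since $(A\ell)_x$ has law $\mathcal N(0,\alpha(0))$ under $\mu$, we always have $\Lambda\ge c$.

The $L^2$-relaxation time can be governed by rare configurations, so we also consider mixing from a warm start. Let $t_\mix$ be the infimum of all $t$ such that the law of $\cL(t)$ is within total variation distance $1/4$ of $\mu$ whenever the initial law has density at most $2$ with respect to $\hat\mu$. By the Cauchy--Schwarz inequality, $t_\mix\le t_\rel$. We call $\Lambda t_\mix$ the \emph{cost} of the event chain.

\begin{theorem}[Lower bound for all local event chains]\label{thm:lower}
Assume \eqref{H}. For $k\in\T^*$ let $Y_k(\ell)=\sum_x\cos(k\cdot x)\,\ell_x$. Every local event chain started from $\hat\mu$ satisfies
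\begin{equation}\label{eq:corr}
 \Corr\bigl(Y_k(\cL(0)),Y_k(\cL(t))\bigr)\ \ge\ 1-C\,\frac{\Lambda t}{N}\,\frac{\lambda(k)}{\omega(k)}\qquad\text{for all }t\ge0 .
\end{equation}
Moreover,
\[
 \Lambda\,t_\rel\ \ge\ \Lambda\,t_\mix\ \ge\ c\,N\kappa_n .
\]
\end{theorem}

The proof is given in Section~\ref{sec:lower}. For a matching upper bound, we assume in addition that
\begin{equation}\tag{G}\label{G}
 \lambda=\omega\,\hat G\quad\text{for a trigonometric polynomial }\hat G .
\end{equation}
In other words, $A=KG$ for a convolution operator $G$ of finite range, whose symbol $\hat G$ is non-negative. For $d=1$, condition \eqref{G} always holds, since $\lambda$ is a polynomial in $\cos k$ that vanishes at $\cos k=1$. Consider the event chain with a single internal state, unit speed, and nearest-neighbour jump rates
\begin{equation}\label{eq:srw}
 q_{xy}(\ell)=\bigl(\eta_{xy}(\ell)\bigr)_++\gamma,\qquad \eta_{xy}(\ell)=(G\ell)_x-(G\ell)_y,\qquad xy\in\edges .
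\end{equation}
Its fluxes are $J_{xy}=\eta_{xy}$, so \eqref{eq:balance} holds, and \eqref{eq:local} holds with $r$ depending only on $\alpha$. This is a random walk that is repelled by its local time filtered through $G$. For $d=1$ and $G=I$, it is the self-repellent random walk with random walk refreshment from \cite{EL25}.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{H} and \eqref{G}. For every $\gamma\ge1$, the event chain \eqref{eq:srw} satisfies $\Lambda\le C\gamma$ and
\[
 t_\rel\ \le\ C\bigl(\gamma N\kappa_n+\gamma^{-1}\tau_n\bigr).
\]
\end{theorem}

The proof is given in Section~\ref{sec:upper}. We say that the interaction has a \emph{soft mode} if $\hat G$ has a zero. Otherwise, $A$ is comparable to the nearest-neighbour interaction and $\kappa_n$ is bounded.

\begin{corollary}\label{cor:sharp}
Assume \eqref{H} and \eqref{G}, and suppose that there is a soft mode. Then every local event chain has cost $\Omega(N\kappa_n)$, and for the walk \eqref{eq:srw} with $\gamma=1$, both the cost and the relaxation time are $\Theta(N\kappa_n)$. Furthermore,
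\begin{equation}\label{eq:soft}
 \kappa_n\ge c\,n^2\qquad\text{and}\qquad\kappa_n\ge c\,\lambda_*^{-1/2}.
\end{equation}
\end{corollary}

\begin{proof}
Some $k\in\T^*$ lies within distance $C/n$ of a zero of $\hat G$. As $\hat G$ is smooth and non-negative, $1/\kappa_n\le\hat G(k)\le Cn^{-2}$. Since $\omega\ge cn^{-2}$ on $\T^*$, it follows that $\lambda_*\ge cn^{-2}/\kappa_n\ge c/\kappa_n^2$ and $\tau_n\le CNn^2\le CN\kappa_n$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

Note that $N\kappa_n$ is the order of the relaxation time of the \emph{reversible} diffusion obtained by preconditioning \eqref{eq:collapse} with $K^{-1}$. In the presence of a soft mode, the best local event chains therefore gain what a Laplacian preconditioner gains, rather than a square root.

\begin{remark}[Earlier work]
To our knowledge, \eqref{eq:liftbound} was the best lower bound valid for all jump rates on these targets. The closest result in spirit is due to Bierkens, Kamatani and Roberts \cite{BKR}. They show by homogenisation that the Zig-Zag sampler with its canonical rates becomes diffusive on two-scale Gaussian targets of fixed dimension, provided that the soft subspace contains no non-zero vector with entries in $\{-1,0,1\}$. Lemma~\ref{lem:rigid} below plays a similar role here, but has to hold uniformly in the number of particles.

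For a single internal state and nearest-neighbour rates that are bounded below, an estimate like \eqref{eq:corr} follows from the classical $H^{-1}$ bound for additive functionals, see \cite{KLO}. The content of Theorem~\ref{thm:lower} is that nothing of this kind has to be assumed about the rates. Upper bounds for the related self-repelling diffusions were obtained in \cite{Loerler}.
\end{remark}

\begin{remark}[The nearest-neighbour chain]
For $d=1$ and $G=I$, Theorem~\ref{thm:upper} gives $t_\rel\in O(\gamma n+n^2/\gamma)$. The choice $\gamma=\sqrt n$ improves the bound $O(n^{5/2})$ for random walk refreshment in \cite{EL25} to the order $n^{3/2}$ of \eqref{eq:liftbound}. The resulting bound on the cost is still $O(n^2)$, and Theorem~\ref{thm:lower} does not improve on \eqref{eq:liftbound} for this chain.
\end{remark}

\begin{remark}[Scope]
The constants in Theorem~\ref{thm:lower} depend on $r$ and on $(\Sigma,p,v)$. The theorem makes no statement about several simultaneously active particles, non-local fluxes, or continuous auxiliary variables such as a clock for refreshments at deterministic times.
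\end{remark}

\section{Comparison with Hamiltonian Monte Carlo}

With the optimal refreshment rate, randomised HMC based on the exact Hamiltonian flow has a relaxation time of order $\lambda_*^{-1/2}$, see \cite{LuWang,EL24}. It moves all $N$ particles at once, so its cost would be of order $N\lambda_*^{-1/2}$ if a step size of order one could be used. By \eqref{eq:soft}, no local event chain does better than this in order when there is a soft mode. Any remaining advantage of ECMC is then due to the small step size that HMC requires. We now show that HMC can be faster even when this is accounted for.

\subsection{The cost of Hamiltonian Monte Carlo}

A transition of unadjusted HMC draws a standard normal velocity in $\cS$ and performs a number $j$ of velocity Verlet steps of size $h$. We take $j$ uniformly distributed on $\{1,\dots,m\}$. Each step needs $O(N)$ operations. The step size $N^{-1/4}$ and the following bound are well known, see \cite{Beskos} and, for a Metropolis-adjusted version, \cite{AGS}. We include a proof so that both methods are measured by the same criterion.

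\begin{lemma}\label{lem:hmc}
Assume \eqref{H}. For suitable $h$ and $m$, and any initial law with density at most $2$ with respect to $\mu$, HMC is within total variation distance $1/4$ of $\mu$ after $O(N^{5/4}\lambda_*^{-1/2})$ operations.
\end{lemma}

\begin{proof}
Let $h=h_0N^{-1/4}$ with $h_0^2\max\lambda\le1$. Put $A_h=A(I-h^2A/4)$ and $\mu_h=\mathcal N(0,A_h^{-1})$. The relative entropy of $\mu$ with respect to $\mu_h$ is at most $CNh^4=Ch_0^4$. We fix $h_0$ such that their total variation distance is at most $1/100$.

Use an orthonormal eigenbasis of $A$, and scale the coordinates $q_i$ to be standard normal under $\mu_h$. Then $j$ Verlet steps map $q_i$ to $\cos(j\vartheta_i)q_i+\sin(j\vartheta_i)\xi_i$. Here the $\xi_i$ are the coordinates of the velocity, and $h^{-2}\sin^2\vartheta_i$ is the corresponding eigenvalue of $A_h$. In particular, $\sin\vartheta_i\ge h\lambda_*^{1/2}/2$. For $m=\lceil4h^{-1}\lambda_*^{-1/2}\rceil$, we obtain
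\[
 \frac1m\sum_{j=1}^m\cos^2(j\vartheta_i)\ \le\ \frac12+\frac1{2m\sin\vartheta_i}\ \le\ \frac34 .
\]
The products of Hermite polynomials of degrees $\nu_i$ are eigenfunctions of the transition operator, with eigenvalues $m^{-1}\sum_j\prod_i\cos^{\nu_i}(j\vartheta_i)$. Hence its norm on $L_0^2(\mu_h)$ is at most $\sqrt3/2$. Comparing an initial law $\rho\mu$, $\rho\le2$, with the measure $\rho\mu_h$, we see that the distance to $\mu$ after $s$ transitions is at most $5/100+2(\sqrt3/2)^s$. Thus $20$ transitions suffice, each with $O(Nm)$ operations.
\end{proof}

\subsection{Frustrated and stiff chains}

Let $d=1$ and $\ell_x'=\ell_{x+1}-\ell_x$. We call the chain with energy
\begin{equation}\label{eq:frustrated}
\begin{aligned}
 U(\ell)&=\frac12\sum_{x\in\Z_n}\bigl(2\ell'_{x-1}+\ell'_x+2\ell'_{x+1}\bigr)^2\\
 &=\frac12\sum_{x\in\Z_n}\Bigl(5(\ell_{x+1}-\ell_x)^2-4(\ell_{x+2}-\ell_x)^2+4(\ell_{x+3}-\ell_x)^2\Bigr)
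\end{aligned}
\end{equation}
the \emph{frustrated chain}. Here $\hat G(k)=(1+4\cos k)^2$, which vanishes at $\pm k_0$ with $\cos k_0=-1/4$. Since $2\cos k_0$ is not an algebraic integer, $k_0/2\pi$ is irrational, and \eqref{H} holds.

\begin{corollary}\label{cor:separation}
For the frustrated chain, the cost of every local event chain is $\Omega(n/\lambda_*)$. This is the order of the relaxation time of its collapse \eqref{eq:collapse}, and it is attained by \eqref{eq:srw} with $\gamma=1$. The cost of every local event chain exceeds that of HMC by a factor $\Omega(n^{3/4})$.
\end{corollary}

\begin{proof}
The functions $\omega$ and $\hat G$ have no common zero, so $c\min(\omega,\hat G)\le\lambda\le4\hat G$. On $\T^*$ we have $\omega\ge cn^{-2}\ge c/\kappa_n$ by \eqref{eq:soft}. Therefore $\lambda_*\in\Theta(1/\kappa_n)$, and the first two claims follow from Corollary~\ref{cor:sharp}. By Lemma~\ref{lem:hmc} and \eqref{eq:soft}, the ratio of the costs is at least $cn^{-1/4}\kappa_n^{1/2}\ge cn^{3/4}$.
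\end{proof}

By equidistribution, $nk_0/2\pi$ has distance at least $1/4$ from $\Z$ for a set of $n$ of density $1/2$. For these $n$ we have $\lambda_*\in\Theta(n^{-2})$. The frustrated chain then has a condition number of the same order as the nearest-neighbour chain, but the comparison of the two samplers is reversed.

Soft modes also occur at $k=0$. For $A=(-\Delta)^m$ with $m\ge2$, Corollary~\ref{cor:sharp} gives the optimal cost $\Theta(n^{d+2m-2})$ in every dimension, while HMC needs $O(n^{5d/4+m})$ operations. Thus HMC is faster if $m>2+d/4$. The case $m=2$ is the membrane model. For $d=1$, it is the Gaussian version of the semiflexible polymer, to which ECMC was applied in \cite{HMKK}. The table collects the orders for $d=1$, with $n$ in the above set in the second row.

\begin{center}
\begin{tabular}{l|cccc}
 chain & collapse & bound \eqref{eq:liftbound} & best local ECMC & HMC\\\hline
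 nearest-neighbour \cite{EL25} & $n^3$ & $n^{3/2}$ & $O(n^2)$ & $O(n^{9/4})$\\
 frustrated \eqref{eq:frustrated} & $n^3$ & $n^{3/2}$ & $\Theta(n^3)$ & $O(n^{9/4})$\\
 $A=\Delta^2$ & $n^5$ & $n^{5/2}$ & $\Theta(n^3)$ & $O(n^{13/4})$\\
 $A=(-\Delta)^3$ & $n^7$ & $n^{7/2}$ & $\Theta(n^5)$ & $O(n^{17/4})$
\end{tabular}
\end{center}

\section{Rates of convergence to equilibrium}

In this section, $\E$ denotes expectation with respect to $\mu$, unless it is applied to the stationary process. We write $\E_j$ for the conditional expectation given the line $\ell+\R\tilde e_j$. On each such line, the coefficient of $\tilde e_j$ is Gaussian with variance $1/\alpha(0)$.

\subsection{Lower bounds for local event chains}\label{sec:lower}

We will show that a function which is almost conserved by the dynamics can depend only weakly on the position of the active particle, in the sense of Lemma~\ref{lem:key}. Since nothing is known about individual rates, we argue with cuts. For $\Gamma\subset\cV$, define
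\[
 h^\Gamma_x=\sum_{a\in\Gamma:\,x_a=x}p_av_a,\qquad x\in\T .
\]
These functions take values in a finite set $F\subset\R$ that does not depend on $n$. Consequently, the functions $Ah^\Gamma$ also take values in a fixed finite set. The first lemma shows that a function with values in $F$ cannot vary without this being detected by $A$.

\begin{lemma}\label{lem:rigid}
There is a constant $R$, independent of $n$, such that for every $h\colon\T\to F$, with $Z=\{j\in\T:(Ah)_j\ne0\}$,
\[
 \sum_{xy\in\edges}|h_x-h_y|\ \le\ C\sum_{\substack{i,j\in Z\\ \dist(i,j)\le R}}|h_i-h_j| .
\]
\end{lemma}

\begin{proof}
We first show that every $h\colon\Z^d\to F$ with $\alpha*h=0$ is constant. The Fourier transform of $h$ is a distribution supported on the finitely many zeros of $\lambda$. Hence $h$ is a finite sum of polynomials times characters, and its translates span a space of finite dimension. The elements of this space are determined by their values on some finite set, so only finitely many of them take values in $F$. Thus $h$ has finitely many translates and is periodic in every coordinate. As $0$ is the only rational zero of $\lambda$, $h$ is constant.

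By compactness of $F^{\Z^d}$, there is therefore an $R_0$ with the following property: if $\alpha*h$ vanishes within distance $R_0$ of $x$, then $h_x=h_y$ for all neighbours $y$ of $x$. We apply this to the periodic extension of $h\colon\T\to F$. With $D=\sum_{xy\in\edges}|h_x-h_y|$, it gives
\begin{equation}\label{eq:DZ}
 D\ \le\ C|Z|\ \le\ C|Ah|^2\ \le\ C\,h\cdot Ah .
\end{equation}

For $R\ge1$, let $Z'$ be the set of $i\in Z$ for which there is $j\in Z$ with $\dist(i,j)\le R$ and $h_j\ne h_i$. On $Z\setminus Z'$, the function $h$ is Lipschitz with constant $\operatorname{diam}(F)/R$. Extend it from this set to a function $\tilde h\colon\T\to[\min F,\max F]$ with the same Lipschitz constant. Since $A$ is symmetric, has finite range and annihilates constants,
\[
 h\cdot Ah=-\frac12\sum_{x,y\in\T}A_{xy}(\tilde h_x-\tilde h_y)(h_x-h_y)+\sum_{i\in Z'}(h_i-\tilde h_i)(Ah)_i\ \le\ \frac CR\,D+C|Z'| .
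\]
The constants here and in \eqref{eq:DZ} do not depend on $R$. For $R$ large, we obtain $D\le C|Z'|$, which implies the claim.
\end{proof}

The next lemma is the only place where locality is used. It provides a flux across $\Gamma$ near every site at which $Ah^\Gamma$ does not vanish, except on a set of configurations that is thin in the direction of that site.

\begin{lemma}\label{lem:flux}
For every local event chain and $\delta\in(0,1)$, there are measurable sets $B_j\subset\cS$, $j\in\T$, with $\E_j1_{B_j}\le\delta$ and the following property. If $\Gamma\subset\cV$, $(Ah^\Gamma)_j\ne0$ and $\ell\notin B_j$, then
\[
 \sum_{a\in\cV_j\cap\Gamma}\ \sum_{b\in\cV_j\setminus\Gamma}|J_{ab}(\ell)|\ \ge\ c\,\delta .
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:balance} over $a\in\Gamma$ and using $J_{ab}=-J_{ba}$ gives
\[
 \sum_{a\in\Gamma}\sum_{b\notin\Gamma}J_{ab}(\ell)=Ah^\Gamma\cdot\ell .
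\]
Let $\Phi_{j,\Gamma}(\ell)$ be the part of this sum with $a,b\in\cV_j$. By \eqref{eq:local}, the other terms are constant in direction $\tilde e_j$. Hence
\[
 \Phi_{j,\Gamma}(\ell+s\tilde e_j)=\Phi_{j,\Gamma}(\ell)+s\,(Ah^\Gamma)_j\qquad\text{for all }s\in\R .
\]
Let $B_j$ be the set on which $|\Phi_{j,\Gamma}|\le c\delta$ for some $\Gamma$ with $(Ah^\Gamma)_j\ne0$. The function $\Phi_{j,\Gamma}$ depends on $\Gamma$ only through $\Gamma\cap\cV_j$, and the non-zero slopes are bounded away from zero. Thus $B_j$ meets each line in direction $\tilde e_j$ in at most $2^{|\cV_j|}$ intervals of length at most $Cc\delta$. The conditional density on the line is bounded, so $\E_j1_{B_j}\le\delta$ if $c$ is small enough.
\end{proof}

On the exceptional sets, the flux may vanish. We recover the missing control from the deterministic motion by means of the following estimate.

\begin{lemma}\label{lem:lines}
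Let $i\ne j$ and $\delta\in(0,1)$, and suppose that $\E_i1_{B_i}\le\delta$ and $\E_j1_{B_j}\le\delta$. For all bounded measurable $\varphi,\psi\colon\cS\to\R$,
\[
 \E\bigl[|\varphi-\psi|1_{B_i\cap B_j}\bigr]\ \le\ C\delta\,\E|\varphi-\psi|+C\,\E|\varphi-\E_i\varphi|+C\,\E|\psi-\E_j\psi| .
\]
\end{lemma}

\begin{proof}
By the triangle inequality, we may assume that $\varphi=\E_i\varphi$ and $\psi=\E_j\psi$. We condition on a plane $\{\ell+s_i\tilde e_i+s_j\tilde e_j\}$, and all expectations in this proof refer to the conditional law. Then $(s_i,s_j)$ is Gaussian with correlation $\varrho=-A_{ij}/\alpha(0)$. The $\alpha(x)$ are the Fourier coefficients of the almost everywhere positive function $\lambda$, so
\[
 |\varrho|\le\max_{x\ne0}|\alpha(x)|/\alpha(0)<1 .
\]
On the plane, $\varphi$ is a function of $s_j$ and $\psi$ is a function of $s_i$. The maximal correlation between functions of $s_i$ and of $s_j$ is $|\varrho|$, by Gebelein's inequality \cite{Gebelein}. Hence, for every $\theta\in\R$,
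\[
 \E\bigl|1_{\{\varphi>\theta\}}-1_{\{\psi>\theta\}}\bigr|\ \ge\ \E\Var\bigl(1_{\{\varphi>\theta\}}\bigm|s_i\bigr)\ \ge\ (1-\varrho^2)\Var\bigl(1_{\{\varphi>\theta\}}\bigr).
\]
Let $m=\E\varphi$, and let $\varphi'$ be an independent copy of $\varphi$. Integration over $\theta$ gives
\[
 \E|\varphi-\psi|\ \ge\ \tfrac12(1-\varrho^2)\,\E|\varphi-\varphi'|\ \ge\ \tfrac12(1-\varrho^2)\,\E|\varphi-m| .
\]
Therefore $\E|\varphi-m|+\E|\psi-m|\le C\,\E|\varphi-\psi|$. Since $\varphi$ does not depend on $s_i$ and $\psi$ does not depend on $s_j$, we conclude that
\[
 \E\bigl[|\varphi-\psi|1_{B_i\cap B_j}\bigr]\le\E\bigl[|\varphi-m|\,\E_i1_{B_i}\bigr]+\E\bigl[|\psi-m|\,\E_j1_{B_j}\bigr]\le C\delta\,\E|\varphi-\psi| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
For real $f\in C_c^\infty(\cS\times\cV)$, let $\bar f_x(\ell)=\sum_{a:\,x_a=x}p_av_af(\ell,a)$. Every local event chain satisfies
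\[
 \frac1N\sum_{xy\in\edges}\E|\bar f_x-\bar f_y|\ \le\ C\Bigl(\norm{\hL f}+\sqrt{\Lambda\,\cE(f)}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix a level $\theta\in\R$. Put $\Gamma(\ell)=\{a:f(\ell,a)>\theta\}$ and $h(\ell)=h^{\Gamma(\ell)}$, and define
\[
 I_\theta=\sum_{xy\in\edges}\E|h_x-h_y|,\qquad W_\theta=\E\sum_{a\in\Gamma}\sum_{b\notin\Gamma}|J_{ab}|,\qquad T_\theta=\sum_{j\in\T}\E|h_j-\E_jh_j| .
\]
We apply Lemma~\ref{lem:rigid} to $h(\ell)$ for each $\ell$. If $i,j\in Z$ and $\ell\notin B_i\cap B_j$, then Lemma~\ref{lem:flux} gives a flux of size at least $c\delta$ across $\Gamma(\ell)$ inside $\cV_i$ or inside $\cV_j$. Each $a\in\cV$ lies in a bounded number of these sets, and $h$ is bounded. Therefore
\begin{align*}
 I_\theta&\le C\sum_{0<\dist(i,j)\le R}\E\bigl[|h_i-h_j|1_{B_i\cap B_j}\bigr]+\frac C\delta\,W_\theta\\
 &\le C\delta\,I_\theta+C\,T_\theta+\frac C\delta\,W_\theta .
\end{align*}
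In the second step, we used Lemma~\ref{lem:lines} and bounded $|h_i-h_j|$ by the sum of the increments along a shortest path. The constants do not depend on $\delta$. Fixing $\delta$ small, we obtain
\begin{equation}\label{eq:level}
 I_\theta\le C(T_\theta+W_\theta).
\end{equation}

We now integrate over $\theta$. As $\int(h_x-h_y)\diff\theta=\bar f_x-\bar f_y$, the integral of $I_\theta$ is at least $\sum_{xy\in\edges}\E|\bar f_x-\bar f_y|$. Next, $|J_{ab}|\le p_aq_{ab}+p_bq_{ba}$ and the Cauchy--Schwarz inequality give
\[
 \int W_\theta\diff\theta\ \le\ W:=\E\sum_{a,b}p_aq_{ab}\,|f(\cdot,b)-f(\cdot,a)|\ \le\ N\sqrt{2\Lambda\,\cE(f)} .
\]
Finally, if $s$ and $s'$ are independent Gaussian variables with variance $1/\alpha(0)$ and common distribution function $\Psi$, then every smooth $\varphi$ satisfies
\[
 \E|\varphi(s)-\varphi(s')|\le2\int|\varphi'|\,\Psi(1-\Psi)\le C\,\E|\varphi'(s)| .
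\]
Let $\ell^{(j)}$ be obtained by resampling $\ell$ on the line $\ell+\R\tilde e_j$. Then
\begin{align*}
 \int T_\theta\diff\theta&\le\sum_ap_a|v_a|\,\E\bigl|f(\ell,a)-f(\ell^{(x_a)},a)\bigr|\\
 &\le C\sum_ap_a\,\E\bigl|v_a\partial_{x_a}f(\cdot,a)\bigr|\ \le\ C\bigl(N\norm{\hL f}+W\bigr),
\end{align*}
where the last step follows from \eqref{eq:gen}. Together with \eqref{eq:level}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $Y=Y_k$ and $\chi_x=\cos(k\cdot x)$. Then $\chi\in\cS$, $K\chi=\omega(k)\chi$, and $|\chi_x-\chi_y|\le\omega(k)^{1/2}$ for $xy\in\edges$. Moreover, $\norm Y^2=|\chi|^2/\lambda(k)\ge N/(2\lambda(k))$. By Lemma~\ref{lem:gen}, $Y$ is in the domains of $\hL$ and $\hL^*$, with
\[
 \hL Y(\ell,a)=v_a\chi_{x_a}=-\hL^*Y(\ell,a).
\]
For real $f\in C_c^\infty$, summation by parts gives
\[
 \langle\hL Y,f\rangle=\frac1N\,\E[\chi\cdot\bar f]=\frac1{N\omega(k)}\sum_{xy\in\edges}(\chi_x-\chi_y)\,\E[\bar f_x-\bar f_y].
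\]
Hence, by Lemma~\ref{lem:key},
\begin{equation}\label{eq:dual}
 |\langle\hL Y,f\rangle|\le C\,\omega(k)^{-1/2}\Bigl(\norm{\hL f}+\sqrt{\Lambda\,\langle f,-\hL f\rangle}\Bigr).
\end{equation}
Since $C_c^\infty$ is a core, \eqref{eq:dual} holds for all real $f\in\dom(\hL)$.

We apply this to $f=\hat P_sY$. Let
\[
 D(t)=\norm Y^2-\langle Y,\hat P_tY\rangle=\int_0^t\langle\hL Y,\hat P_sY\rangle\diff s .
\]
We have $\norm{\hL\hat P_sY}\le\norm{\hL Y}\le C$ and
\[
 \int_0^t\langle\hat P_sY,-\hL\hat P_sY\rangle\diff s=\tfrac12\bigl(\norm Y^2-\norm{\hat P_tY}^2\bigr)=D(t)-\tfrac12\norm{Y-\hat P_tY}^2\le D(t).
\]
Integrating \eqref{eq:dual} yields $D(t)\le C\omega(k)^{-1/2}\bigl(t+\sqrt{\Lambda tD(t)}\bigr)$. As $\Lambda\ge c$ and $\omega\le4d$, it follows that $D(t)\le C\Lambda t/\omega(k)$. Division by $\norm Y^2$ gives \eqref{eq:corr}.

Now let $k$ attain the maximum that defines $\kappa_n$. In equilibrium, $y_t=Y(\cL(t))/\norm Y$ is standard normal, and $\E(y_t-y_0)^2\le C\Lambda t/(N\kappa_n)$ by \eqref{eq:corr}. Therefore
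\[
 \mathbb P(y_t\le0\mid y_0>0)\le2\,\mathbb P(0<y_0\le\tfrac18)+128\,\E(y_t-y_0)^2\le\frac18+\frac{C\Lambda t}{N\kappa_n}.
\]
This is less than $1/4$ if $\Lambda t\le cN\kappa_n$, whereas $\mu(Y\le0)=1/2$. The law $\hat\mu(\,\cdot\mid Y>0)$ has density at most $2$, so $\Lambda t_\mix\ge cN\kappa_n$.
\end{proof}

\subsection{Upper bounds for the filtered self-repellent random walk}\label{sec:upper}

We use the following theorem of Wei \cite[Theorem 1.3]{Wei}, which was applied to relaxation times in \cite{EL26}. If $\mathfrak H$ generates a strongly continuous contraction semigroup on a complex Hilbert space, then
\begin{equation}\label{eq:wei}
 \norm{e^{t\mathfrak H}}\le e^{\pi/2-t\varepsilon_0},\qquad\varepsilon_0=\inf\bigl\{\norm{(\mathfrak H-\im\xi)f}:\xi\in\R,\ f\in\dom(\mathfrak H),\ \norm f=1\bigr\}.
\end{equation}
As in the hypocoercivity arguments of \cite{DMS,EL25,EL26}, test functions are built from a Poisson equation on $\cS$. The difference is that we precondition this equation with $K^{-1}$, and measure the error terms in the $H^{-1}$ norm in the position of the walker.

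We regard a complex function $f$ on $\cS\times\T$ as a vector $(f_x)_{x\in\T}$ of functions on $\cS$, and write $\Pi f=N^{-1}\sum_xf_x$. The dot product is bilinear, and negative powers of $K$ are defined to vanish on constants. Put
\[
 |f|_1^2=\frac1N\sum_{xy\in\edges}\E|f_x-f_y|^2,\qquad|f|_{-1}^2=\frac1N\,\E|K^{-1/2}f|^2 .
\]
Then $|\langle w,f-\Pi f\rangle|\le|w|_{-1}|f|_1$ and $\norm{f-\Pi f}^2\le\tau_n|f|_1^2$. For the rates \eqref{eq:srw},
\[
 \cE(f)=\frac1N\sum_{xy\in\edges}\E\bigl[(\gamma+\tfrac12|\eta_{xy}|)\,|f_x-f_y|^2\bigr]\ \ge\ \gamma|f|_1^2 .
\]
By \eqref{eq:adj}, $\hL^*=\fS+\fA$ on polynomials, where
\[
 (\fS u)_x=\sum_{y:\,xy\in\edges}(\gamma+\tfrac12|\eta_{xy}|)(u_y-u_x),\qquad(\fA u)_x=-\partial_xu_x+\frac12\sum_{y:\,xy\in\edges}\eta_{xy}(u_x-u_y).
\]
Let $\nabla^*w=-\dv w+A\ell\cdot w$ be the adjoint of the gradient on $\cS$ in $L^2(\mu)$, and set $\fK=\nabla^*K^{-1}\nabla$. In real Fourier coordinates, $\fK$ is a sum of one-dimensional Ornstein--Uhlenbeck operators with rates $\hat G(k)$, $k\in\T^*$. It therefore preserves the polynomials of degree at most $m$ for every $m$, and its spectral gap is $1/\kappa_n$.

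\begin{lemma}\label{lem:test}
Let $\gamma\ge1$, let $g$ be a complex polynomial on $\cS$, and put $u=K^{-1}\nabla g$. Then $\Pi u=0$, $|u|_1^2=N^{-1}\langle g,\fK g\rangle$ and $\Pi\hL^*u=N^{-1}\fK g$. Moreover,
\begin{enumerate}[(i)]
 \item $\cE(u)\le C\gamma\,|u|_1^2+CN^{-1}\norm{\fK g}^2$,
 \item $|\fA u|_{-1}^2\le C\,|u|_1^2+C\tau_nN^{-2}\norm{\fK g}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=K^{-1/2}\nabla g$ and $H=K^{-1/2}\nabla^2g\,K^{-1/2}$. Clearly $\Pi u=0$ and $N|u|_1^2=\E|z|^2=\langle g,\fK g\rangle$. For polynomial vector fields $w$ tangent to $\cS$, integration by parts gives
\[
 \E|\nabla^*w|^2=\sum_{x,y}\E\bigl[\partial_xw_y\,\overline{\partial_yw_x}\bigr]+\E|A^{1/2}w|^2 .
\]
Take $w=K^{-1/2}Qz$, where $Q$ is a constant operator of norm at most $1$ on the complexification of $\cS$. The first term is then $\E\tr(QH\,\overline{QH})$. With $\norm\cdot_F$ the Frobenius norm, we obtain
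\begin{equation}\label{eq:bochner}
 \E|\nabla^*w|^2\le\E\norm H_F^2+\E|G^{1/2}Qz|^2,\qquad\norm{\fK g}^2=\E\norm H_F^2+\E|G^{1/2}z|^2 .
\end{equation}
The identity is the case $Q=I$, in which we use that $H$ is symmetric.

Let $\rho_x=K^{-1/2}e_x$ and $\rho_{xy}=\rho_x-\rho_y$. Then $|\rho_x|^2=\tau_n/N$, and $\sum_{xy\in\edges}\rho_{xy}\rho_{xy}^\top$ is the identity on $\cS$. In particular,
\begin{equation}\label{eq:frame}
 |\rho_{xy}|\le1\quad\text{for }xy\in\edges,\qquad\sum_{xy\in\edges}|H\rho_{xy}|^2=\norm H_F^2 .
\end{equation}

(i) The centred Gaussian variable $\eta=\eta_{xy}$ has variance $\rho_{xy}\cdot G\rho_{xy}\le C$, and $\E[\eta\,\ell]=K^{-1/2}\rho_{xy}$. The derivative of $\psi=u_x-u_y=\rho_{xy}\cdot z$ in this direction is $\rho_{xy}\cdot H\rho_{xy}$. As in \cite{EL25}, Gaussian integration by parts gives
\[
 \E[\eta^2|\psi|^2]=\Var(\eta)\,\E|\psi|^2+2\operatorname{Re}\E[\eta\,\bar\psi\,\rho_{xy}\cdot H\rho_{xy}],
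\]
and hence $\E[\eta^2|\psi|^2]\le C\,\E|\psi|^2+4\,\E|H\rho_{xy}|^2$. Now sum over the edges and use $|\eta|\le1+\eta^2$, \eqref{eq:frame} and \eqref{eq:bochner}.

(ii) For $\varphi\in\mathbb C^\T$, let $K_\varphi$ be the symmetric matrix with
\[
 f\cdot K_\varphi f'=\sum_{xy\in\edges}\frac{\varphi_x+\varphi_y}2\,(f_x-f_y)(f'_x-f'_y)\qquad\text{for }f,f'\in\mathbb C^\T .
\]
Comparing off-diagonal entries and row sums shows that
\begin{equation}\label{eq:Kphi}
 K_\varphi=\tfrac12\bigl(K\diag(\varphi)+\diag(\varphi)K-\diag(K\varphi)\bigr).
\end{equation}
Put $w_\varphi=K^{-1}K_\varphi u$ and $\Xi=K^{-1}\nabla^2g\,K^{-1}$, and let $\nu_x=\Xi_{xx}=\rho_x\cdot H\rho_x$. Since $\Xi$ is symmetric and $(\Xi K)_{xx}=\partial_xu_x$, \eqref{eq:Kphi} gives
\[
 \dv w_\varphi=\tr(K_\varphi\Xi)=\sum_x\varphi_x\partial_xu_x-\tfrac12\,\varphi\cdot K\nu .
\]
On the other hand, $\varphi\cdot\fA u=-\sum_x\varphi_x\partial_xu_x+G\ell\cdot K_\varphi u$, and $G\ell\cdot K_\varphi u=A\ell\cdot w_\varphi$. Therefore
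\begin{equation}\label{eq:Au}
 \varphi\cdot\bigl(\fA u+\tfrac12K\nu\bigr)=\nabla^*w_\varphi .
\end{equation}
As $\Pi\fS u=0$, the choice $\varphi=\mathbf 1$ shows that $\Pi\hL^*u=N^{-1}\fK g$. From $\nu_x-\nu_y=(\rho_x+\rho_y)\cdot H\rho_{xy}$, \eqref{eq:frame} and \eqref{eq:bochner}, we get
\begin{equation}\label{eq:nu}
 |K\nu|_{-1}^2=|\nu|_1^2\le4\tau_nN^{-2}\norm{\fK g}^2 .
\end{equation}

Next, take the plane wave $\varphi=\varphi^k$ with $\varphi^k_x=e^{\im k\cdot x}$. Then $w_\varphi=K^{-1/2}Qz$ with $Q=K^{-1/2}K_\varphi K^{-1/2}$. The operator $Q$ has norm at most $1$, because the edge weights of $K_\varphi$ have modulus at most $1$. By \eqref{eq:Kphi}, it maps $\varphi^{k'}$ to a multiple of $\varphi^{k'+k}$. Since $\hat G$ is smooth and non-negative,
\[
 \hat G(k'+k)\le\hat G(k'+k)+\hat G(k'-k)\le2\hat G(k')+C\omega(k).
\]
Thus $|G^{1/2}Qz|^2\le2|G^{1/2}z|^2+C\omega(k)|z|^2$, and \eqref{eq:bochner} yields
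\[
 \E|\nabla^*w_{\varphi^k}|^2\le2\norm{\fK g}^2+C\omega(k)N|u|_1^2 .
\]
By \eqref{eq:Au} and Parseval's identity,
\[
 \bigl|\fA u+\tfrac12K\nu\bigr|_{-1}^2=\frac1{N^2}\sum_{k\in\T^*}\frac{\E|\nabla^*w_{\varphi^k}|^2}{\omega(k)}\le2\tau_nN^{-2}\norm{\fK g}^2+C|u|_1^2 .
\]
Together with \eqref{eq:nu}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $\Lambda\le C\gamma$ follows from $\Var(\eta_{xy})\le C$. Put $M=N\kappa_n$, and note that $M\ge N/\max\hat G$. Let $\xi\in\R$ and $f\in\dom(\hL)\cap L_0^2(\hat\mu)$ with $\norm f=1$, and set
\[
 \varepsilon=\norm{(\hL-\im\xi)f},\qquad\beta=\varepsilon\,(\gamma M+\gamma^{-1}\tau_n).
\]
By \eqref{eq:wei}, applied on $L_0^2(\hat\mu)$, it suffices to show that $\beta\ge c$. Lemma~\ref{lem:gen} gives $\gamma|f|_1^2\le\cE(f)\le\varepsilon$. We will use repeatedly that
\begin{equation}\label{eq:beta}
 \norm{f-\Pi f}^2\le\tau_n|f|_1^2\le\beta\qquad\text{and}\qquad\varepsilon\sqrt{\tau_nM}\le\beta .
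\end{equation}

Let $f^{(m)}$ be the orthogonal projection of $\Pi f$ onto the polynomials of degree at most $m$. Let $g$ be the polynomial with mean zero that solves $\fK g=Nf^{(m)}$, and put $u=K^{-1}\nabla g$. The rates grow linearly, so $g,u\in\dom(\hL^*)$ by Lemma~\ref{lem:gen}. We have $\norm{\fK g}\le N$ and $\langle g,f\rangle=|u|_1^2$, and the spectral gap of $\fK$ gives $\norm g^2\le M|u|_1^2$. Consequently,
\[
 |u|_1\le\sqrt M,\qquad\norm u\le\sqrt{\tau_n}\,|u|_1\le\sqrt{\tau_nM},
\]
and by Lemma~\ref{lem:test},
\[
 \cE(u)\le C\gamma M,\qquad|\fA u|_{-1}^2\le C(M+\tau_n).
\]

We first pair $(\hL-\im\xi)f$ with $g$. Since $\hL^*g=-Ku$, this gives $|\xi|\,|u|_1^2\le\varepsilon\norm g+|u|_1|f|_1$, so that
\begin{equation}\label{eq:freq}
 |\xi|\,|u|_1\le\varepsilon\sqrt M+|f|_1 .
\end{equation}
Next, we pair it with $u$. By Lemma~\ref{lem:test}, $\langle u,f\rangle=\langle u,f-\Pi f\rangle$ and
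\[
 \langle\hL^*u,f\rangle=\norm{f^{(m)}}^2+\langle\fS u,f\rangle+\langle\fA u,f-\Pi f\rangle .
\]
Hence
\[
 \norm{f^{(m)}}^2\le\varepsilon\norm u+\tau_n|\xi|\,|u|_1|f|_1+\sqrt{\cE(u)\,\cE(f)}+|\fA u|_{-1}|f|_1 .
\]
By \eqref{eq:beta} and \eqref{eq:freq}, the first term is at most $\beta$ and the second is at most $\beta^{3/2}+\beta$. As $\gamma\ge1$, the last two terms are at most $C\beta^{1/2}$. Letting $m\to\infty$, we arrive at
\[
 1=\norm{\Pi f}^2+\norm{f-\Pi f}^2\le C\beta^{1/2}+3\beta+\beta^{3/2},
\]
and therefore $\beta\ge c$.
\end{proof}

\end{document}
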